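# Oblivious Approximation Algorithms for Dispersion Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the problem Remote-Π of Chandra and Halldórsson, we choose $p$ points of a metric space so that the cheapest graph on them with property Π is as expensive as possible. Approximation algorithms for these problems have mostly been designed one property at a time. We give algorithms that are not told the property and that work for whole classes of properties at once.

On a finite metric with at least $2p$ points, one randomized algorithm has expected ratio $O(\log^2 p)$ for every property that satisfies an isoperimetric condition. The condition holds whenever Π prescribes a vertex-transitive graph. For these properties we also determine the ratio of the greedy algorithm to within a factor $O(\log p)$. Some condition is necessary: for each $\epsilon>0$ we give a property that is NP-hard to approximate within $p^{1-\epsilon}$.

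If facilities may be placed anywhere on a connected network, expected ratio $O(\log p)$ is attainable for *every* prescribed graph, and this is optimal for algorithms that are not told the graph. Finally, a convex body of fixed dimension contains a single set that is within a constant factor of optimal for every property.

**Index Terms:** Facility Location, Diversity Maximization, Approximation Algorithms, Expansion.

## 1 Introduction

You have been hired to choose sites for $p$ fuel depots, and the client wants them well spread out. You ask what that means. One director worries about a saboteur driving from depot to depot. Another fears that the depots will be attacked in groups of ten. A third has a diagram of which fires could ignite which others, but it is confidential. Can you choose the sites before the directors agree?

We show that to a large extent you can, and that this settles the approximability of broad classes of dispersion problems up to polylogarithmic factors.

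**Dispersion formulations.** We use the framework of Chandra and Halldórsson [5]. A *pattern* is a graph $H$ on $p$ vertices with nonnegative edge weights $w$. Its cost on a set $P$ of $p$ points is

$$\mathrm{cost}_H(P)=\min_{g}\sum_{uv\in E(H)} w(uv)\,d(g(u),g(v)),$$

where $g$ ranges over the bijections from the vertices of $H$ to $P$. A *property* Π specifies a nonempty finite set of patterns for each relevant $p$. Remote-Π asks for a set $P$ of $p$ sites that maximizes

$$\pi(P)=\min_{H\in\Pi}\mathrm{cost}_H(P).$$

We write Remote-$H$ when there is a single pattern. The edge, clique, star, cycle, matching and bipartition problems of [5] are of this kind. Evaluating $\mathrm{cost}_H(P)$ is a quadratic assignment problem, so in general an algorithm cannot easily tell which of two solutions is better.

**Which measures can be approximated?** Chandra and Halldórsson end their paper by asking for a classification of the approximability of a large class of these problems, and for a short description of the problems on which the furthest-point algorithm GREEDY does well. We address both questions.

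Call an algorithm *oblivious* if it sees the sites and $p$, but not Π. Table 1 lists our results. All three upper bounds are oblivious, and the first two hold in expectation.

| Sites | Objective | Ratio | Theorem |
|---|---|---|---|
| finite metric, $n\ge 2p$ sites | any $\kappa$-uniform property | $O(\kappa\log^2p)$ | 3.3 |
| all points of a connected network | any single pattern | $O(\log p)$, optimal for oblivious algorithms | 4.1, 4.3 |
| all points of a convex body in $\mathbb R^D$ | any property | a constant depending on $D$ | 5.1 |
| finite metric, $n\ge 2p$ sites | an explicit sequence of patterns | no $p^{1-\epsilon}$ unless P = NP | 6.1 |

*Table 1: Results of this paper.*

Roughly, a property is $\kappa$-uniform if it contains a graph in which small pieces can be cut off every induced subgraph at most $\kappa$ times as expensively as anywhere in the property. Every vertex-transitive pattern is 1-uniform. This includes tori, hypercubes, all Cayley graphs, and disjoint unions of equal cliques or equal cycles. Stars, spanning trees, bounded-degree trees, bounded-degree expanders and minimum-degree requirements are $O(1)$-uniform.

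For $\kappa$-uniform properties we also prove a converse to the lower bound on GREEDY in [5]. The ratio of GREEDY equals the quotient of two cut parameters of Π, up to a factor $O(\kappa\log p)$ (Theorem 6.2).

These results do not form a complete dichotomy for finite metrics. Some nonuniform problems, such as Remote-edge, have constant ratios, while those of Theorem 6.1 are very hard. For the classical measures, the specialized algorithms below have better ratios than our general one.

**Related work.** Constant ratios are known for Remote-edge [17, 19], Remote-clique [13], Remote-tree and Remote-cycle [12], and for the star, bipartition, $k$-trees and $k$-cycles problems [5]. The PREFIX algorithm of [5] has ratio $O(\log p)$ for pseudoforests and matchings. Constant ratios for these two were later obtained by Bhaskara et al. [3] and by Mahabadi and Narayanan [16], respectively. Ahadi et al. [1] give ratio 4 for matchings at every even cardinality. Composable core-sets [14] and dimension reduction [8] apply to several measures together, but they shrink an instance rather than solve it. We know of no earlier polylogarithmic ratio for general vertex-transitive patterns, and of no earlier superconstant hardness of approximation for finding a solution to a metric Remote-Π problem.

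Placement at arbitrary points of a network was studied by Tamir [19] and by Grigoriev et al. [11], and placement in a polygon by Baur and Fekete [2]. These papers concern the minimum distance or the sum of distances.

We borrow several ideas. Keeping the less populated half of a family of balls, and placing the surplus facilities elsewhere, comes from PREFIX. Splitting an unknown concave cost at powers of two follows Goel and Estrin [9]. Choosing cluster centers by the mass of a small ball is familiar from majorizing measures [18]. Section 5 uses a discrete form of Brenier's transport map [4] and the classical fact that gradients of convex functions have locally bounded variation. It concerns expected stretch for maps out of a grid; worst-case stretch for maps onto a grid is studied in [6].

**Overview of paper.** Section 2 fixes notation. Section 3 treats uniform properties in finite metrics, Section 4 networks, and Section 5 convex bodies. Section 6 contains the hardness result and the analysis of GREEDY. We close with open problems.

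## 2 Preliminaries

### 2.1 Notation

Throughout, $p\ge2$ and logarithms are binary. The set of sites is $V$, with metric $d$, and $B(x,r)$ is the closed ball in $V$. A *$p$-set* is a set of $p$ sites, and $OPT$ is the supremum of $\pi$ over all $p$-sets. A randomized algorithm has ratio $\alpha$ if the expected value of its output is at least $OPT/\alpha$.

Patterns have vertex set $U$. For disjoint $S,S'\subseteq U$, let $w(S,S')$ be the total weight of the edges between them. As in [5],

$$\mathrm{Cross}(s)=\min_{H\in\Pi}\ \min_{|S|=s} w(S,U\setminus S).$$

For integers $1\le t\le p/2$, define the nonincreasing function

$$\phi(t)=\min_{1\le s\le t}\mathrm{Cross}(s)/s .$$

Thus, in every pattern of Π,

$$w(S,U\setminus S)\ge\phi(t)|S|\qquad\text{whenever } |S|\le t. \tag{1}$$

### 2.2 GREEDY and tree embeddings

GREEDY [10] starts at an arbitrary site $y_1$. Given $Y_k=\{y_1,\dots,y_k\}$, it chooses a site $y_{k+1}$ furthest from $Y_k$. Write $r_k=d(y_{k+1},Y_k)$. Every site is within $r_k$ of $Y_k$, and the points of $Y_{k+1}$ are at least $r_k$ apart.

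We use two published results. Here $\mathsf{tree}(P)$ is the length of a minimum spanning tree of $P$.

**Fact 2.1** [12]. *In a finite metric, $\mathsf{tree}(Y_p)\ge\mathsf{tree}(P)/4$ for every $p$-set $P$.*

**Fact 2.2** [7]. *There is a constant $c_0$ such that every metric $d$ on $p$ points admits a random ultrametric $\tau$ on those points with $\tau\ge d$ always, and $\mathbb E\,\tau(x,y)\le c_0\log p\cdot d(x,y)$ for all $x,y$.*

## 3 Uniform Problems

In this section $V$ is finite and $n=|V|\ge2p$, as in the analysis of PREFIX. Let $T$ be the set of powers of two in $[1,p/2]$.

### 3.1 Uniform properties

For a pattern $H$, let $\phi_H^+(t)$ be the least number such that every nonempty $X\subseteq U$ has a nonempty subset $S$ with $|S|\le t$ and

$$w(S,X\setminus S)\le\phi_H^+(t)\,|S|.$$

This function is also nonincreasing.

**Definition 3.1.** For $\kappa\ge1$, a property Π is *$\kappa$-uniform* if some $H\in\Pi$ satisfies $\phi_H^+(t)\le\kappa\,\phi(\lceil t/4\rceil)$ for all $1\le t\le p/2$. We call $H$ a *witness*.

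**Proposition 3.2.** *The following hold, with unweighted graphs in (b)–(d).*

*(a) A single vertex-transitive pattern is 1-uniform.*

*(b) A set of connected graphs that contains a tree of maximum degree $b$ is $b$-uniform.*

*(c) A single $b$-degenerate graph with edge expansion $h>0$ is $(b/h)$-uniform. In particular, the star is 1-uniform.*

*(d) For $1\le b<p$, having minimum degree at least $b$ is 4-uniform.*

**Proof.** (a) Let $S$ be a set with $|S|\le t$ that attains $\phi(t)$, and let $S'$ be its image under a uniformly random weight-preserving automorphism. By transitivity, for every nonempty $X$,

$$\mathbb E\,w(X\cap S',U\setminus S')=\frac{|X|}{p}\,w(S,U\setminus S)=\phi(t)\,\mathbb E|X\cap S'|.$$

Outcomes with $X\cap S'=\emptyset$ contribute to neither side. So in some outcome $X\cap S'$ is nonempty and $w(X\cap S',X\setminus S')\le\phi(t)|X\cap S'|$. Hence $\phi_H^+(t)\le\phi(t)\le\phi(\lceil t/4\rceil)$.

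(b) Connectivity gives $\phi(t)\ge1/t$. Let $H$ be the tree. If $H[X]$ has a component with at most $t$ vertices, take it as $S$. Otherwise root a component and choose a lowest vertex whose subtree has more than $t$ vertices. One of its child subtrees has between $t/b$ and $t$ vertices and is attached by one edge. So $\phi_H^+(t)\le b/t$.

(c) Here $\phi(t)\ge h$, and single vertices show that $\phi_H^+(t)\le b$.

(d) Let $H$ be a disjoint union of cliques with sizes between $b+1$ and $2b+1$. For $t>2b$ we have $\phi_H^+(t)=0$. For $t\le2b$ we have $\phi_H^+(t)\le2b$, while $\phi(\lceil t/4\rceil)\ge b+1-\lceil b/2\rceil\ge b/2$. □

The case $b=1$ of (d) is the edge cover problem, whose objective is within a factor 2 of that of Remote-pseudoforest.

### 3.2 Upper bounds

For a site $x$, let $\rho_t(x)$ be the least radius $\rho$ with $|B(x,\rho)|>t$. Put $\Delta_j=64^{-j}\,\mathrm{diam}(V)$. Let $J$ be the first index for which $\Delta_J$ is less than every distance between distinct sites.

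**The GROUPS Algorithm:**

**Step 1.** For each $t\in T$, let $R_t$ consist of the $p$ sites with the largest values of $\rho_t$. Put $A_t=\sum_{x\in R_t}\rho_t(x)$.

**Step 2.** For each $t\in T$ and $1\le j\le J$, choose a maximal subset $Z_{t,j}$ of $\{x:\rho_t(x)\le\Delta_j/16\}$ whose points are more than $\Delta_j/2$ apart. Put

$$q_{t,j}=\min\{|Z_{t,j}|,\lfloor p/t\rfloor\},\qquad M_t=\max_j\,(q_{t,j}-1)_+\Delta_j,$$

where $a_+=\max\{a,0\}$.

**Step 3.** For each $t\in T$, form a $p$-set $S_t$. If $M_t=0$, it is arbitrary. Otherwise let $j$ attain $M_t$ and let $q=q_{t,j}$. Take $q$ points $z\in Z_{t,j}$, and keep the $\lfloor q/2\rfloor$ whose balls $B(z,\Delta_j/4)$ contain the fewest sites. For each kept $z$, put a *group* of $t$ sites from $B(z,\Delta_j/16)$ into $S_t$. Complete $S_t$ with sites outside all the kept balls $B(z,\Delta_j/4)$.

**Output** one of the $2|T|$ sets $R_t,S_t$, uniformly at random.

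Step 3 is feasible. The groups use at most $p/2$ sites. The $q$ balls are disjoint, so the kept ones contain at most $n/2$ sites, which leaves at least $p$ sites outside them. The running time is polynomial.

**Theorem 3.3.** *On finite metrics with $n\ge2p$, the oblivious algorithm GROUPS has ratio $O(\kappa\log^2p)$ for every $\kappa$-uniform property. The hidden constant is absolute.*

We first bound the values of the candidate sets. This does not need uniformity.

**Lemma 3.4.** *For every property and every $t\in T$,*

$$\pi(R_t)\ge\frac{\phi(t)A_t}{2c_0\log p}\qquad\text{and}\qquad \pi(S_t)\ge\frac3{64}\,t\,\phi(t)M_t .$$

**Proof.** Take a cheapest placement of a pattern of Π on $R_t$, and identify its vertices with their sites. By Fact 2.2, there is an ultrametric $\tau\ge d$ on $R_t$ with

$$\sum_{xy}w(xy)\,\tau(x,y)\le c_0\log p\cdot\pi(R_t).$$

For $r\ge0$, the relation $\tau(x,y)\le r$ is an equivalence. If $\rho_t(x)>r$, then the class of $x$ lies in $B(x,r)$ and so has at most $t$ points. Apply (1) to these classes, counting each edge at most twice. The edges with $\tau(x,y)>r$ therefore have total weight at least

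$$\tfrac12\,\phi(t)\,|\{x\in R_t:\rho_t(x)>r\}|.$$

Integrating over $r$ proves the first inequality.

For the second, assume $M_t>0$. In any placement on $S_t$, edges of total weight at least $t\phi(t)$ leave each group. Such an edge ends outside the kept ball around the group, so its length is at least $3\Delta_j/16$. Hence

$$\pi(S_t)\ge\frac12\left\lfloor\frac q2\right\rfloor t\,\phi(t)\,\frac{3\Delta_j}{16}\ge\frac3{64}\,t\,\phi(t)(q-1)\Delta_j.\qquad\square$$

Uniformity lets us cut off sets of exactly prescribed sizes.

**Lemma 3.5.** *Let $H$ be a witness, let $X\subseteq U$, and let $1\le a\le\min\{|X|,p/2\}$. Some $A\subseteq X$ with $|A|=a$ satisfies*

$$w(A,X\setminus A)\le4\kappa\sum_{t\in T,\ t\le a}t\,\phi(t).$$

**Proof.** While $b>0$ more vertices are needed, remove from what remains of $X$ a nonempty set $S$ with $|S|\le b$, cutting weight at most $|S|\phi_H^+(b)$. By monotonicity this is at most $\sum_{s=b-|S|+1}^{b}\phi_H^+(s)$. The total weight cut is thus at most

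$$\sum_{s=1}^a\phi_H^+(s)\le\kappa\sum_{s=1}^a\phi(\lceil s/4\rceil)\le4\kappa\sum_{s=1}^a\phi(s).$$

In the last sum, the terms with $t\le s<2t$ contribute at most $t\phi(t)$. □

The main lemma shows that the quantities $A_t$ and $M_t$ account for the value of every solution.

**Lemma 3.6.** *If Π is $\kappa$-uniform, then every $p$-set $P$ satisfies*

$$\pi(P)\le O(\kappa)\sum_{t\in T}\phi(t)\,\bigl(A_t+tM_t\log p\bigr).$$

**Proof.** We build nested partitions of $P$ at levels $J,J-1,\dots,0$, giving each part a center. At level $J$ the parts are singletons.

To form level $j<J$, scan the centers $c$ of level $j+1$ in nonincreasing order of $|B(c,\Delta_j/16)|$. Recall that these balls count sites of $V$. A center that is still unclaimed when scanned becomes a center of level $j$, and claims all unclaimed centers within distance $\Delta_j$, including itself. Its part is the union of their parts.

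The centers of level $j$ are more than $\Delta_j$ apart. Each point is within $\sum_{i\ge j}\Delta_i\le2\Delta_j$ of its center at level $j$. Level 0 has one part.

*Placing the witness.* Assign $U$ to the part at level 0, and proceed downward. Suppose that a part $C$ has been assigned a set $X$ of $|C|$ vertices. For each child of $C$ except one largest child, use Lemma 3.5 to remove a set of the required size from what remains of $X$. These children have at most $p/2$ points each. The largest child receives the remainder. At level $J$ we have a bijection from $U$ to $P$.

An edge that is cut while assigning level $j$ has both ends in one part of level $j-1$. Its length is at most $4\Delta_{j-1}=256\Delta_j$. Let $N_{t,j}$ count the parts of level $j$ that have at least $t$ points and are not the chosen largest child of their parent. Then

$$\pi(P)\le1024\,\kappa\sum_{t\in T}\phi(t)\sum_{j=1}^J t\,\Delta_jN_{t,j}. \tag{2}$$

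*Counting parts.* Fix $t$ and $j$, and consider only parts of level $j$ with at least $t$ points. Call such a part *dense* if its center $c$ has $\rho_t(c)\le\Delta_j/16$, and *sparse* otherwise.

By maximality, each dense center is within $\Delta_j/2$ of a point of $Z_{t,j}$. No two centers can share such a point. There are also at most $\lfloor p/t\rfloor$ dense parts, since they are disjoint. So there are at most $q_{t,j}$ dense parts.

We claim that every point $x$ of a sparse part has $\rho_t(x)>\Delta_j/32$. This is clear for $j=J$. For $j<J$, let $c$ and $c'$ be the centers of $x$ at levels $j$ and $j+1$. Then $d(x,c')\le2\Delta_{j+1}=\Delta_j/32$, and the scanning order gives

$$|B(x,\Delta_j/32)|\le|B(c',\Delta_j/16)|\le|B(c,\Delta_j/16)|\le t.$$

This proves the claim.

A part counted by $N_{t,j}$ has an uncounted sibling that is at least as large. So if $N_{t,j}>0$, it is less than the number of dense and sparse parts together. Each sparse part has at least $t$ points, and therefore

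$$tN_{t,j}\le|\{x\in P:\rho_t(x)>\Delta_j/32\}|+t\,(q_{t,j}-1)_+ . \tag{3}$$

*Summing over levels.* Multiply (3) by $\Delta_j$ and sum over $j$. For a fixed $x$, the scales $\Delta_j<32\rho_t(x)$ sum to at most $33\rho_t(x)$. The first term thus contributes at most $33\sum_{x\in P}\rho_t(x)\le33A_t$.

The second term vanishes if $M_t=0$. Otherwise let $j_0$ be the first level with $q_{t,j_0}\ge2$, so that $\Delta_{j_0}\le M_t$. For $j=j_0+i$ we have

$$(q_{t,j}-1)_+\Delta_j\le M_t\min\{1,\,p\,64^{-i}\}.$$

So the second term contributes $O(tM_t\log p)$. Substituting into (2) proves the lemma. □

**Proof of Theorem 3.3.** Lemmas 3.4 and 3.6 give

$$OPT\le O(\kappa\log p)\sum_{t\in T}\bigl(\pi(R_t)+\pi(S_t)\bigr).$$

The sum is $2|T|\le2\log p$ times the expected value of the output. □

If the numbers $\phi(t)$, $t\in T$, are known up to a constant factor, the same ratio is obtained deterministically. We output the candidate with the largest lower bound in Lemma 3.4. The objective never has to be evaluated.

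## 4 Network Problems

A *network* is a finite connected graph with at least one edge and with positive edge lengths. Every point of every edge is a site, and $d$ is the shortest-path distance. In this model no condition on the pattern is needed.

### 4.1 Upper bounds

**The SEGMENTS Algorithm:**

**Step 1.** Run GREEDY to obtain $y_1,\dots,y_p$. In this section put $\Delta_j=2^{-j}r_1$. Let $k_j$ be the least $k<p$ with $r_k\le\Delta_j$, or $p$ if there is none. Let $L$ be the first index with $k_L=p$.

**Step 2.** For $1\le j\le L$, form a set $Q_j$ as follows. Divide the $p$ facilities as equally as possible among $y_1,\dots,y_{k_j}$. Put those of $y_i$ at distances $0,h_j,2h_j,\dots$ from $y_i$, along a shortest path toward another point of $Y_{k_j}$, where $h_j=k_j\Delta_j/(3p)$.

**Output** one of $Q_1,\dots,Q_L$, uniformly at random.

GREEDY runs in polynomial time here, because the distance to $Y_k$ is piecewise linear on each edge, with $O(k)$ pieces.

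We have $k_0=1$. For $j\ge1$ we have $k_j\ge2$, and the points of $Y_{k_j}$ are more than $\Delta_j$ apart. For $j<L$, the balls of radius $\Delta_j$ around $Y_{k_j}$ cover the network. In particular they cover a shortest path of length $r_1$, which forces $k_j\ge r_1/(2\Delta_j)=2^{j-1}$. Hence $L\le\log p+2$.

The facilities of $y_i$ in $Q_j$ lie within $(\lceil p/k_j\rceil-1)h_j\le\Delta_j/3$ of $y_i$. Different segments are therefore at least $\Delta_j/3$ apart. Number the points of $Q_j$ as $z_1,\dots,z_p$, segment by segment and in order along each segment. Then

$$d(z_a,z_b)\ge\frac{\Delta_j}{3}\min\Bigl\{1,\frac{k_j|a-b|}{p}\Bigr\}. \tag{4}$$

**Theorem 4.1.** *On a network, every pattern $H$ and every $p$-set $P$ satisfy*

$$\mathrm{cost}_H(P)\le24\sum_{j=1}^L\mathrm{cost}_H(Q_j).$$

*Hence the oblivious algorithm SEGMENTS has ratio at most $24(\log p+2)$ for Remote-$H$, for every $H$.*

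A cheap placement of $H$ on $Q_j$ gives an ordering of $U$ that is useful at scale $\Delta_j$. The orderings for different scales may be unrelated. The next lemma combines them into one placement.

**Lemma 4.2.** *Let $\mathcal P_0,\dots,\mathcal P_L$ be successively finer partitions of a $p$-set $P$, beginning with one part and ending with singletons. Suppose $\mathcal P_j$ has at most $k_j$ parts. Let $\sigma_1,\dots,\sigma_L:U\to\{1,\dots,p\}$ be bijections. There is a random bijection $g:U\to P$ such that, for all $u,v$ and $j$,*

$$\Pr[g(u),g(v)\text{ are first separated in }\mathcal P_j]\le\min\Bigl\{1,\frac{k_j|\sigma_j(u)-\sigma_j(v)|}{p}\Bigr\}.$$

**Proof.** We assign to each part $C$ a set $X_C$ of $|C|$ vertices, starting with $X_P=U$. Suppose $C\in\mathcal P_{j-1}$ has $m_C$ children. Arrange $X_C$ on a circle in the order $\sigma_j$. Starting from a uniformly random vertex, cut the circle into consecutive arcs whose sizes are those of the children, taken in a fixed order. Assign each arc to its child. The last level defines $g$.

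Given $X_C$, each of its vertices goes to a child $C'$ with probability $|C'|/|C|$. By induction, $\Pr[u\in X_C]=|C|/p$ for every vertex $u$ and every part $C$.

Now condition on a set $X_C$ that contains $u$ and $v$. At most $|\sigma_j(u)-\sigma_j(v)|$ of its $|C|$ gaps lie between $u$ and $v$ in the order $\sigma_j$. To separate the two vertices, an arc must begin at one of these gaps. Each arc begins at a uniformly distributed gap. The probability in the lemma is therefore at most

$$\sum_{C\in\mathcal P_{j-1}}\frac{|C|}{p}\cdot\frac{m_C\,|\sigma_j(u)-\sigma_j(v)|}{|C|}\le\frac{k_j|\sigma_j(u)-\sigma_j(v)|}{p}.\qquad\square$$

**Proof of Theorem 4.1.** For $x\in P$, put $a_L(x)=x$. For $j<L$, let $a_j(x)$ be the point of $Y_{k_j}$ nearest to $a_{j+1}(x)$, with ties broken by index. Let $\mathcal P_j$ be the partition of $P$ into the fibers of $a_j$.

These partitions are nested, and $\mathcal P_j$ has at most $k_j$ parts. Since $d(x,a_j(x))\le\sum_{i\ge j}\Delta_i\le2\Delta_j$, points first separated in $\mathcal P_j$ are within $4\Delta_{j-1}=8\Delta_j$ of each other.

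Take a cheapest placement of $H$ on $Q_j$, and let $\sigma_j(u)$ be the number of the point that receives $u$. Lemma 4.2 and (4) give

$$\mathrm{cost}_H(P)\le\sum_{j=1}^L8\Delta_j\sum_{uv}w(uv)\min\Bigl\{1,\frac{k_j|\sigma_j(u)-\sigma_j(v)|}{p}\Bigr\}\le24\sum_{j=1}^L\mathrm{cost}_H(Q_j).\qquad\square$$

### 4.2 Lower bounds

**Theorem 4.3.** *Let $p=4^L$ with $L\ge1$. There is a tree network on which every oblivious algorithm, whatever its running time, has ratio at least $(\log p)/40$ for some unweighted pattern.*

**Proof.** The network has a center and, for each $j=1,\dots,L$, has $4^j$ legs of length $2^{-j}$. Points on these legs have *class* $j$, and the center has class 1. Let $H_j$ consist of $p/2$ isolated vertices and $4^{j-1}$ cliques of size $t_j=2p/4^j$. Write $OPT_j$ for its optimum.

Put $t_j/2$ facilities arbitrarily near the tip of each leg of class $j$. In any placement of $H_j$, each clique vertex then has at least $t_j/2$ neighbors on other legs. Hence

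$$OPT_j\ge\tfrac12\cdot\tfrac p2\cdot\tfrac{t_j}{2}\cdot2^{1-j}=\tfrac14\,p\,t_j2^{-j}.$$

Now let $P$ be any $p$-set. Choose $i$ so that at least half its points have class at least $i$, and at least half have class at most $i$.

If $j\le i$, put the cliques on points of class at least $i$. There are at most $pt_j/4$ edges, each of length at most $2^{1-i}$. So $\mathrm{cost}_{H_j}(P)\le2\cdot2^{j-i}\,OPT_j$.

If $j>i$, use points of class at most $i$. Their legs can be toured in length less than $2^{i+2}$. Put the cliques on consecutive blocks of points along the tour. The diameters of the blocks sum to at most the tour length, so

$$\mathrm{cost}_{H_j}(P)\le\tfrac12t_j^2\,2^{i+2}\le16\cdot2^{i-j}\,OPT_j.$$

Thus $\sum_j\mathrm{cost}_{H_j}(P)/OPT_j\le20$ for every $P$. Under any distribution on $p$-sets, some term has expectation at most $20/L=40/\log p$. □

## 5 Problems in Convex Bodies

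Let the sites be all points of a compact convex set $K\subseteq\mathbb R^D$ with nonempty interior, under Euclidean distance. In this section hidden constants depend only on $D$.

**Theorem 5.1.** *For every such $K$ and every $p$, there is a $p$-set $Q\subseteq K$ with $OPT\le O(1)\cdot\pi(Q)$ for all properties Π simultaneously.*

The set $Q$ is part of a grid. By John's theorem [15], $K$ contains an ellipsoid whose dilation by $D$ about its center contains $K$. So $K$ contains a rectangular box whose dilation by $\gamma=D^{3/2}$ contains $K$. Choose coordinates in which the box is $\prod_i[0,b_i]$, with $b_1\le\dots\le b_D$.

Let $h$ be the largest number with $\prod_i(\lfloor b_i/h\rfloor+1)\ge p$, and rescale so that $h=1$. Put $m_i=\lfloor b_i\rfloor+1$ and $M=\prod_im_i$. Slightly increasing $h$ at most halves each factor, so $p\le M<2^Dp$. The width of $K$ in direction $i$ is at most $\gamma m_i$.

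Put $s_i=m_1\cdots m_{i-1}$. Let $z(a)$ be the point $x$ of the grid $\prod_i\{0,\dots,m_i-1\}$ with $\sum_is_ix_i=a$, and define

$$Q=\{z(0),\dots,z(p-1)\}.$$

Lowering a coordinate within the grid never leaves $Q$. A *unit edge* is a pair $x,x+e_i$ of points of $Q$.

**Lemma 5.2.** *For every $p$-set $P\subseteq K$, there is a bijection $F:Q\to P$ such that the sum of $\|F(x)-F(y)\|$ over the unit edges $xy$ is $O(p)$.*

**Proof.** Choose $F$ to maximize $\sum_x\langle x,F(x)\rangle$. By duality for the assignment problem, there are prices $c_v$, $v\in P$, such that $F(x)$ maximizes $\langle x,v\rangle-c_v$ for each $x\in Q$. Thus $F(x)$ is a subgradient at $x$ of the convex function

$$f(\xi)=\max_{v\in P}\bigl(\langle\xi,v\rangle-c_v\bigr),\qquad\xi\in\mathbb R^D.$$

Put $G_i(x)=f(x+2e_i)+f(x-2e_i)-2f(x)\ge0$ and $G=\sum_iG_i$.

Fix a unit edge $xy$, and let $\tilde f(\xi)=f(\xi)-f(x)-\langle F(x),\xi-x\rangle$. This function is convex and nonnegative, and $\tilde f(x+2e_i)+\tilde f(x-2e_i)=G_i(x)$. Hence $\tilde f\le G(x)$ on the $\ell_1$-ball of radius 2 about $x$. That ball contains all the points $y\pm e_j$. Since $F(y)-F(x)$ is a subgradient of $\tilde f$ at $y$,

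$$\pm\bigl(F(y)-F(x)\bigr)_j\le\tilde f(y\pm e_j)-\tilde f(y)\le G(x).$$

So $\|F(x)-F(y)\|\le\sqrt D\,G(x)$.

The differences $f(\xi+2e_i)-f(\xi)$ all lie between $2\min_{v\in P}v_i$ and $2\max_{v\in P}v_i$. Along a grid line in direction $i$, the sum of $G_i$ telescopes to two such differences minus two others. It is thus at most $4\gamma m_i$. There are $M/m_i$ such lines, so $\sum_{x\in Q}G(x)\le4D\gamma M=O(p)$. □

We now turn this average bound into a bound for each pair.

**Lemma 5.3.** *For every $p$-set $P\subseteq K$, there is a random bijection $g:Q\to P$ with $\mathbb E\|g(x)-g(y)\|\le O(1)\|x-y\|$ for all $x,y\in Q$.*

**Proof.** Choose $s$ uniformly from $\{0,\dots,p-1\}$ and put $g(z(a))=F(z((a+s)\bmod p))$. Any $x,y\in Q$ are joined through their coordinatewise minimum by $\|x-y\|_1$ unit edges. So it suffices to consider one unit edge, say in direction $i$. Its ends are sent to $F(z(b))$ and $F(z((b+s_i)\bmod p))$, where $b$ is uniform.

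The event $b+s_i\ge p$ has probability $s_i/p\le2^D/m_D$. Since $\mathrm{diam}(K)=O(m_D)$, it contributes $O(1)$ to the expectation.

Otherwise, adding $s_i$ to $b$ resets coordinates $i,\dots,l-1$ from their maxima to zero and raises coordinate $l$ by one, for some $l\ge i$. Performing these changes in order traces a path of unit edges from $z(b)$ to $z(b+s_i)$.

As $b$ varies, a unit edge is the final step of at most one of these paths. An edge in direction $j$ also lies on the descending part of at most one path. Indeed, coordinates $i,\dots,j$ of $z(b)$ must then be maximal, and the other coordinates agree with those of the edge. By the triangle inequality, this case contributes at most $2/p$ times the sum in Lemma 5.2, which is $O(1)$. □

**Proof of Theorem 5.1.** Let $P\subseteq K$ be a $p$-set. Take a pattern of Π and a placement on $Q$ of cost $\pi(Q)$. Composing it with the bijection of Lemma 5.3 gives a placement of the same pattern on $P$, with expected cost $O(\pi(Q))$. □

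## 6 General Hardness Results

In finite metrics, Theorem 3.3 cannot be extended to all patterns, even for algorithms that know the pattern in advance.

**Theorem 6.1.** *For each $0<\epsilon<1$ there is a polynomial-time constructible sequence of unweighted graphs $H_2,H_3,\dots$ of increasing orders with the following property. Unless P = NP, no polynomial-time algorithm has ratio $p^{1-\epsilon}$ for Remote-Π with $\Pi=\{H_2,H_3,\dots\}$. This holds even on ultrametrics with $n\ge2p$. It holds for randomized algorithms unless RP = NP.*

**Proof.** We reduce from Vertex Cover. Let $G$ be a graph on $\{1,\dots,N\}$, with $N\ge2$, and let $k\le N$ be the budget.

*The pattern.* Introduce a label for each vertex, a label for each pair of vertices, and one spare label. Number the labels $1,\dots,m$, where $m=N+\binom N2+1$. Put

$$c=\lceil5/\epsilon\rceil,\qquad s=m^c,\qquad s_l=s+(m+1)l,\qquad W=\sum_{l=1}^m s_l,\qquad z=W-m-1.$$

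Then $s_l\le2s$ and $z\ge m^2$.

For each pair $\{i,j\}$, form a connected graph $F_{ij}$ from $m$ disjoint cliques, joining consecutive cliques by single edges. Clique $l$ has $s_l$ vertices if $l$ is the label of $i$, of $j$ or of $\{i,j\}$. Otherwise it has $s_l-m$ vertices. Every clique has more than $s$ vertices.

The pattern $H_N$ consists of all the graphs $F_{ij}$ and $z$ isolated vertices. It depends only on $N$ and $\epsilon$, and its order satisfies $W\le p\le2m^2s$.

*The sites.* There are *bins* $A_1,\dots,A_m$, with union $A$, and a further set $B$ of $2p$ sites. Distances are $p^{-2}$ within a bin or within $B$, are 1 between different bins, and are $s$ between $A$ and $B$.

Bin $l$ has $s_l$ sites if $l$ labels a vertex or an edge of $G$, and $s_l-1$ sites if it labels a nonedge. For the spare label $l$, it has $s_l-(m-k-\nu)$ sites, where $\nu$ is the number of nonedges. Thus $|A_l|\le s_l$ for all $l$, and $|A|=z+1+k$.

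For a $p$-set $P$, the *deficit* of label $l$ is $s_l-|P\cap A_l|$. Call $P$ *blocking* if $|P\cap A|>z$ and, for every pair $\{i,j\}$, one of the labels of $i$, $j$ and $\{i,j\}$ has positive deficit.

*Blocking sets correspond to vertex covers.* Given a cover of size at most $k$, omit one site from the bin of each of its vertices, take the rest of $A$, and complete the set from $B$. The result is blocking. Conversely, a blocking set omits at most $k$ sites of $A$, and it omits a site from one of the three bins of each edge of $G$. Take each vertex whose bin has an omitted site, and one endpoint of each edge whose bin has one. This gives a cover of size at most $k$.

*A blocking set has cost at least $s$.* Suppose a placement costs less. Since $|P\cap A|>z$, some $F_{ij}$ has a vertex in $A$. No edge joins $A$ to $B$, so all of $F_{ij}$ lies in $A$. Splitting a clique between bins would cost at least $s$, so each of its cliques lies in one bin.

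No bin can hold two cliques, since $s_l\le2s$. Clique $l$ has at least $s_l-m$ vertices, which is too many for any bin of smaller index. Hence clique $l$ lies in bin $l$ for every $l$. The three labels of the pair $\{i,j\}$ then have deficit zero, a contradiction.

*A nonblocking set has cost at most $m$.* If $|P\cap A|\le z$, put isolated vertices on $P\cap A$ and everything else in $B$. This costs at most 1.

Otherwise the deficits sum to at most $m$, and some pair $\{i,j\}$ has three zero deficits. Put clique $l$ of $F_{ij}$ in bin $l$. At most $m^2\le z$ points of $P\cap A$ remain, and we fill them with isolated vertices. Everything else goes in $B$. There are $m-1$ edges of length 1, and the other edges together cost at most 1.

*The gap.* Put $\alpha=p^{1-\epsilon}$. Then $\alpha\le m^{(c+3)(1-\epsilon)}\le m^{c-2}\le s/(2m)$. If $G$ has a cover of size at most $k$, then $OPT\ge s$. An algorithm with ratio $\alpha$ must then return a blocking set, and this condition is easy to check.

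For a randomized algorithm, nonblocking outputs contribute at most $m\le OPT/(2\alpha)$ to the expectation. It therefore returns a blocking set with probability at least $1/(2\alpha)$, and polynomially many repetitions suffice. □

### 6.1 The power of GREEDY

Let $C_{\min}$ and $C_{\max}$ be the least and greatest values of $\mathrm{Cross}(s)$ for $1\le s<p$. Chandra and Halldórsson [5, Proposition 7.8] showed that the worst-case ratio of GREEDY on finite metrics is at least $C_{\max}/C_{\min}$ when $C_{\min}>0$, and is unbounded when $C_{\min}=0<C_{\max}$. For uniform properties this is the only obstruction, up to a logarithmic factor.

**Theorem 6.2.** *If Π is $\kappa$-uniform and $C_{\min}>0$, then the worst-case ratio of GREEDY on finite metrics lies between $C_{\max}/C_{\min}$ and $O(\kappa\log p)\,C_{\max}/C_{\min}$.*

**Proof.** Only the upper bound needs proof. Join the points of $Y_p$ that are within distance $r$, and let $c(r)$ be the number of components. If $c(r)\ge2$, then in any placement, edges of total weight at least $C_{\min}$ leave each component. These edges are longer than $r$. Integrating over $r$ gives

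$$\pi(Y_p)\ge\frac{C_{\min}}2\int_0^\infty(c(r)-1)\,dr=\frac{C_{\min}}2\,\mathsf{tree}(Y_p). \tag{5}$$

Let $H$ be a witness. Given $X\subseteq U$ with $|X|\ge2$, put $t=\lceil|X|/4\rceil\le p/2$. Using the definition of $\phi_H^+(t)$, remove sets of size at most $t$ from $X$ until at least $t$ vertices have been removed. At most $2t-1$ vertices are removed, so both sides of this split have at most $3|X|/4$ vertices. The weight cut is at most

$$2t\,\phi_H^+(t)\le2t\kappa\,\frac{C_{\max}}{\lceil t/4\rceil}\le8\kappa C_{\max}.$$

Split recursively, listing one side before the other, to obtain an ordering of $U$. A gap in this ordering lies inside only $O(\log p)$ of the sets that were split. So the edges crossing any gap have total weight $O(\kappa C_{\max}\log p)$.

Every $p$-set $P$ has a Hamiltonian path of length at most $2\,\mathsf{tree}(P)$. Placing $U$ along it in our order shows that

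$$\pi(P)\le O(\kappa C_{\max}\log p)\,\mathsf{tree}(P).$$

Fact 2.1 and (5) complete the proof. □

In particular, on connected vertex-transitive patterns, GREEDY has a polylogarithmic ratio exactly when $C_{\max}/C_{\min}$ is polylogarithmic.

## 7 Discussion

The range of objectives that can be handled without knowing them grows with the freedom to place facilities. With at least $2p$ discrete sites, a polylogarithmic ratio is attainable for all $O(1)$-uniform properties, but not for all patterns unless NP-hard problems become easy. On a network a logarithmic ratio is attainable for all patterns. In a convex body of fixed dimension a constant ratio is attainable for all properties.

Several questions remain. Is there a constant-factor algorithm for every vertex-transitive pattern if the algorithm knows the pattern? We do not know this even for the two-dimensional torus. Can the ratio in Theorem 3.3 be lowered to $O(\kappa\log p)$? Can an algorithm that knows $H$ beat the logarithmic ratio on networks? Finally, is there a condition that covers the uniform properties together with Remote-edge and Remote $k$-trees, and whose failure implies hardness?
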